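# Restricted Isometry Thresholds for Side-Information-Aided Simultaneous Subspace Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Side-information-aided simultaneous subspace pursuit (SI-SSP) recovers $r$ signal sub-matrices, each with at most $s$ nonzero rows. It multiplies by $w=1+\omega$ the score of every index found in another sub-matrix. Its existing guarantee, as stated, amounts to the restricted isometry condition $\delta_{3s}\le(1+(1+\sqrt5)w^2)^{-1/2}$. We prove stable recovery for every $\omega\ge0$, however inaccurate the side information, if $\delta_{3s}\le1/(2+\omega)$ or $\delta_{2s}\le1/(2+\sqrt2+\omega)$. Conversely, for $r\ge3$ and suitable $s$, the algorithm can fail with $\delta_{2s}<1/(1+\omega)$. Hence the reciprocal of the order-$2s$ threshold, taken uniformly over $s$, $r$ and all sensing matrices, is determined to within $1+\sqrt2$. If every nonzero row has norm at least $\zeta/\sqrt s$ times that of its sub-matrix, where $0<\zeta<1$, the uniform order-$3s$ threshold lies between $1/\sqrt8$ and $\sqrt2$ times $(\zeta/w+1/w^2)^{1/2}$.**

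***Index Terms*—Multi-coset sampling, multiple measurement vectors, subspace pursuit, side information, restricted isometry property.**

## I. Introduction

Wideband spectrum sensing calls for sampling far below the Nyquist rate. A multi-coset sampler achieves this when few frequency bands are occupied [1]. Reconstruction then becomes a multiple measurement vectors (MMV) problem, whose unknown is a matrix with few nonzero rows [2].

Subspace pursuit [3] is a standard greedy method for sparse recovery. Song, Xia and Liu [4] proved its stability under the restricted isometry property (RIP) with $\delta_{3s}<0.4859$. A prior estimate of the support can be exploited through modified or weighted $\ell_1$ minimization [5], [6], or by reserving a quota of indices for it in subspace pursuit [7].

Xiao, Wang and Lin [8] proposed SI-SSP, which generates its own side information (SI). The signal is partitioned by columns, and each sub-matrix gives extra weight $\omega$ to the indices currently held by the others. Sharing supports across sub-matrices is also used in the later work [9]. Theorem 3 of [8] is an RIP guarantee for SI-SSP. It is expressed through quantities that depend on the run, and it comes with no converse.

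In this paper, we study how the admissible RIP constant depends on $\omega$. There are three contributions.

- **Arbitrary signals:** Theorem 1 weakens the condition of [8], as stated there, for every $\omega\ge0$. It also gives a condition of order $2s$. The proof treats selection and pruning together by comparing their cutoff scores.
- **Signals without small rows:** For a fixed lower bound $\zeta/\sqrt s$ on the relative row norms, Theorem 2 improves the admissible constant from order $1/\omega$ to order $1/\sqrt\omega$ as $\omega$ grows.
- **Converse:** For $r\ge3$ and suitable $s$, Theorem 3 gives general (not necessarily Fourier) sensing matrices on which SI-SSP fails with its own SI. Among guarantees uniform in $s$ and $r$, our order-$2s$ condition therefore has the optimal leading constant as $\omega\to\infty$. The joint dependence on $\omega$ and $\zeta\in(0,1)$ at order $3s$ is optimal within a factor of 4.

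## II. Preliminaries

For a matrix $\mathbf V$, we write $v_j$ for its $j$th row, $|v_j|$ for the Euclidean norm of that row, and $\|\mathbf V\|$ for the Frobenius norm. The set of nonzero rows is $\operatorname{supp}(\mathbf V)$. The matrix $\mathbf V_J$ is $\mathbf V$ with the rows outside $J$ set to zero, and $\mathbf 1_J$ is the indicator vector of $J$. Throughout, $w:=1+\omega\ge1$.

The column-partitioned MMV model is
$$\mathbf Y_{(i)}=\mathbf A\mathbf X_{(i)}+\mathbf E_{(i)},\qquad|\operatorname{supp}(\mathbf X_{(i)})|\le s,\qquad i=1,\dots,r,\tag{1}$$
where $\mathbf A\in\mathbb C^{p\times L}$, $\mathbf X=[\mathbf X_{(1)},\dots,\mathbf X_{(r)}]$ and $\mathbf E=[\mathbf E_{(1)},\dots,\mathbf E_{(r)}]$.

**Definition 1.** *Let $\mathbf F:=\mathbf A^H\mathbf A-\mathbf I$. The restricted isometry constant $\delta_t$ is the largest spectral norm of a principal submatrix of $\mathbf F$ of size at most $t$.*

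In particular,
$$\|(\mathbf{FV})_J\|\le\delta_t\|\mathbf V\|\quad\text{if }|J\cup\operatorname{supp}(\mathbf V)|\le t.\tag{2}$$
We always assume $\delta_{2s}<1$, so the least-squares fits below are unique.

**Algorithm 1 (SI-SSP [8]).** Start from $S_i^0=\emptyset$ and $\mathbf X_{(i)}^0=\mathbf 0$. For $k=1,2,\dots$ and every $i$, perform the following steps, breaking ties arbitrarily.

1. Put $\Lambda_i^k=\bigcup_{l\ne i}S_l^{k-1}$. Set $a_j=w$ for $j\in\Lambda_i^k$ and $a_j=1$ otherwise.
2. Put $\mathbf G=\mathbf A^H(\mathbf Y_{(i)}-\mathbf A\mathbf X_{(i)}^{k-1})$. Let $\Delta$ consist of $s$ indices with the largest $a_j|g_j|$.
3. Let $\mathbf Z$ be the least-squares fit to $\mathbf Y_{(i)}$ supported in $U=S_i^{k-1}\cup\Delta$.
4. Let $S_i^k$ consist of $s$ indices of $U$ with the largest $a_j|z_j|$.
5. Let $\mathbf X_{(i)}^k$ be the least-squares fit supported in $S_i^k$.

The estimate is $\mathbf X^k=[\mathbf X_{(1)}^k,\dots,\mathbf X_{(r)}^k]$. We omit the stopping test, since our bounds hold at every iteration. The listing in [8] prints the intermediate fit $\mathbf Z$ in the residual update. We follow the proof and Remark 1 of [8], under which $\omega=0$ gives ordinary simultaneous subspace pursuit.

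After rationalizing, the condition of [8, Theorem 3] reads
$$\delta_{3s}^2\le\Big(1+\nu_1^2+\nu_1\sqrt{\nu_1^2+4\nu_2^2}\Big)^{-1},\qquad\nu_1=\frac{w}{1+\eta\omega\sqrt{s_2}},\quad\nu_2=\frac{w}{1+\eta\omega\sqrt{s_3}}.$$
Here $\eta$ is the smallest relative row norm. The numbers $s_2,s_3$ are minima over $i$ and $k$ of the sizes of certain subsets of $\Lambda_i^k\cap\operatorname{supp}(\mathbf X_{(i)})$. Since $\Lambda_i^1=\emptyset$, both vanish, and the condition becomes
$$\delta_{3s}\le\big(1+(1+\sqrt5)w^2\big)^{-1/2}.\tag{3}$$
We compare our results with (3). One could instead exclude $k=1$ and take $\eta$ over nonzero rows only. The condition then depends on the run, and still $\nu_1,\nu_2\ge1$, because $\eta^2|\operatorname{supp}(\mathbf X_{(i)})|\le1$.

## III. The Recovery Guarantees

Define
$$\alpha:=\min\Big\{\delta_{3s},\ \delta_{2s}+\frac{\sqrt2\,\delta_{2s}^2}{1-\delta_{2s}}\Big\}\ge\delta_{2s}.$$
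For $\nu>0$, let $\gamma(\nu)$ be the unique positive root of
$$\nu^2\gamma^2\big(1+\gamma^2+\min\{\sqrt2\gamma,\ \nu^2\gamma^2\}\big)+2\gamma^2=1.\tag{4}$$
The function $\gamma(\nu)$ is decreasing, and $\gamma(1)=0.5298\ldots$. Equation (4) implies
$$(1+\nu^2)\gamma^2\le1-\gamma^2.\tag{5}$$

**Theorem 1.** *In model (1), let $\omega\ge0$ and suppose that $\alpha<\gamma(w)$. Then SI-SSP satisfies*
$$\|\mathbf X-\mathbf X^k\|\le\rho^k\|\mathbf X\|+\tau\|\mathbf E\|,\qquad k\ge1,\tag{6}$$
*with $\rho=\alpha/\gamma(w)<1$ and $\tau=19w/(1-\rho)$. The hypothesis holds whenever*
$$\delta_{3s}\le\frac1{2+\omega}\qquad\text{or}\qquad\delta_{2s}\le\frac1{2+\sqrt2+\omega}.\tag{7}$$

Thus the error is at most $(\tau+1)\|\mathbf E\|$ as soon as $\rho^k\|\mathbf X\|\le\|\mathbf E\|$. The first condition in (7) is strictly weaker than (3), since $(w+1)^2<1+(1+\sqrt5)w^2$ for $w\ge1$.

The proof rests on two lemmas about one iteration on one sub-matrix. We drop the index $(i)$ and put $T=\operatorname{supp}(\mathbf X)$. Let $S$ and $S'$ be the old and new support estimates, and let $\hat{\mathbf X}$ be the fit on $S$. We use the following sets.

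- $M=T\setminus S$ contains the true indices missing at the start.
- $N=T\setminus U$ contains those still missing after selection.
- $P=(T\cap U)\setminus S'$ contains the true indices removed by pruning.
- $D=\Delta\setminus(T\cup S)$ contains the newly selected false indices.
- $K=S'\setminus T$ contains the retained false indices.

As in [3], progress is measured by the missed part of the signal. Put
$$m=\|\mathbf X_M\|,\qquad n=\|\mathbf X_N\|,\qquad m'=\|\mathbf X_{T\setminus S'}\|=\|\mathbf X_{N\cup P}\|,$$
$$\xi_1=\|(\mathbf G-\mathbf X)_{M\cup D}\|,\qquad\xi_2=\|(\mathbf Z-\mathbf X)_{P\cup K}\|,\qquad\varepsilon=2\|\mathbf E\|.$$
The first lemma uses the standard orthogonality argument of [10] and [4].

**Lemma 1.** *If $\alpha\le3/4$, then*
$$\xi_1\le\alpha m+\varepsilon,\qquad\xi_2\le\frac{\alpha n}{\sqrt{1-\alpha^2}}+\varepsilon,\qquad\|\mathbf X-\hat{\mathbf X}\|\le\frac m{\sqrt{1-\alpha^2}}+\varepsilon.$$

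*Proof.* Write $\delta=\delta_{2s}\le3/4$. With the index sets held fixed, $\mathbf G$, $\mathbf Z$ and $\hat{\mathbf X}$ are linear in $\mathbf Y$. The noise contributes at most $\sqrt{1+\delta}\,\|\mathbf E\|$ to any $2s$ rows of $\mathbf G$, and at most $\|\mathbf E\|/\sqrt{1-\delta}$ to either fit. Both amounts are at most $\varepsilon$. It therefore suffices to treat $\mathbf E=\mathbf 0$ with the same index sets.

Let $\mathbf V=\mathbf X-\hat{\mathbf X}=\mathbf X_M+\mathbf V_S$ and $\mathbf W=\mathbf X-\mathbf Z=\mathbf X_N+\mathbf W_U$. The normal equations and the identity $\mathbf G=\mathbf V+\mathbf{FV}$ give
$$(\mathbf{FV})_S=-\mathbf V_S,\qquad(\mathbf{FW})_U=-\mathbf W_U,\qquad(\mathbf G-\mathbf X)_{M\cup D}=(\mathbf{FV})_{M\cup D}.$$
By (2), $\|\mathbf V_S\|\le\delta\|\mathbf V\|$. Hence $\|\mathbf V\|\le m/\sqrt{1-\delta^2}$, which proves the third claim. It also follows that $\|\mathbf V_S\|\le\delta m/(1-\delta)$.

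Suppose $\alpha=\delta_{3s}$. Applying (2) within $T\cup U$ gives
$$\xi_1^2+\|\mathbf V_S\|^2\le\alpha^2(m^2+\|\mathbf V_S\|^2),\qquad\|\mathbf W_U\|^2\le\alpha^2(n^2+\|\mathbf W_U\|^2).$$
The first two claims follow, since $\xi_2\le\|\mathbf W_U\|$.

Otherwise $\alpha=\delta+\sqrt2\delta^2/(1-\delta)$. Each of $M,D,S$ has at most $s$ elements, so
$$\xi_1\le\|(\mathbf{FX}_M)_{M\cup D}\|+\|(\mathbf{FV}_S)_{M\cup D}\|\le\delta m+\sqrt2\delta\|\mathbf V_S\|\le\alpha m.$$
Splitting $U$ into two sets of size at most $s$ gives $\|(\mathbf{FX}_N)_U\|\le\sqrt2\delta n$. Thus $\|\mathbf W_U\|\le\sqrt2\delta n+\delta\|\mathbf W_U\|$. Finally, $|N\cup P\cup K|\le2s$, so $\xi_2\le\delta n+\delta\|\mathbf W_U\|\le\alpha n$. ∎

The second lemma is the main step, and it does not use the RIP. Counting false indices against missed ones is familiar from [3], [4], [11]. Here the counts from selection and pruning are combined with a multiplier that depends on the ratio of the two cutoff scores.

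**Lemma 2.** *Suppose that, after a common rescaling, the positive weights satisfy $a_j\ge1$ on $T$ and $a_j\le\nu$ off $T$. Let $\gamma=\gamma(\nu)$ and $\beta=\gamma/\sqrt{1-\gamma^2}$. Then there is $q\in[1,1+\nu^2]$ such that*
$$m'^2\le\xi_1^2/\gamma^2+q\,(\xi_2^2-\beta^2n^2).\tag{8}$$

*Proof.* Define the cutoff scores
$$\theta=\min_{j\in\Delta}a_j|g_j|,\qquad\phi=\min_{j\in S'}a_j|z_j|.$$
Then $|g_j|\le\theta$ on $N$ and $|z_j|\le\phi$ on $P$. Split $P$ into $R=P\cap S$ and $Q=P\setminus S\subseteq\Delta\cap M$.

We have $|K|=s-|T\cap S'|\ge|N|+|P|$. If $\theta>0$, then $\Delta\cap S=\emptyset$ because $\mathbf G_S=\mathbf 0$, and so $|D|=s-|T\cap\Delta|\ge|N|+|R|$. Therefore
$$(|N|+|R|)\,\theta^2\le\nu^2\|\mathbf G_D\|^2,\qquad(|N|+|P|)\,\phi^2\le\nu^2\|\mathbf Z_K\|^2,\tag{9}$$
where the first inequality is trivial if $\theta=0$.

Let $\lambda=\min\{1,\phi/\theta\}$, with $\lambda=1$ if $\theta=0$. Define $q$ and $c$ by
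$$\frac1q=\max\Big\{\frac1{1+\nu^2},\ (1-\lambda)^2-\gamma^2\lambda^2\Big\},\qquad c=\frac{\theta^2/\gamma^2+q\phi^2}{\nu^2}.$$
Write $u_j=g_j-x_j$ and $b_j=z_j-x_j$. We claim that
$$|x_j|^2\le q|b_j|^2+c\qquad(j\in R),\tag{10}$$
$$|x_j|^2\le|u_j|^2/\gamma^2+q|b_j|^2+q\phi^2/\nu^2\qquad(j\in Q),\tag{11}$$
$$(1+q\beta^2)|x_j|^2\le|u_j|^2/\gamma^2+c\qquad(j\in N).\tag{12}$$
Summing these and using (9) gives (8), because $N\cup Q\subseteq M$ and $\mathbf X$ vanishes on $D\cup K$.

*Proof of (10) and (11).* First suppose $q=1+\nu^2$. For $j\in P$, the Cauchy–Schwarz inequality gives
$$|x_j|^2\le(|b_j|+\phi)^2\le q(|b_j|^2+\phi^2/\nu^2),$$
which implies both claims.

Otherwise $1/q=(1-\lambda)^2-\gamma^2\lambda^2$, so $\lambda<1$ and $\phi=\lambda\theta$. For $j\in R$,
$$|x_j|^2\le(|b_j|+\lambda\theta)^2\le(1/q+\lambda^2)(q|b_j|^2+\theta^2).$$
Here $1/q+\lambda^2\le1$, and $\theta^2\le c$ because $\nu\gamma\le1$. This proves (10).

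For $j\in Q$, we have $a_j|z_j|\le\lambda\theta\le\lambda a_j|g_j|$. The weight cancels, leaving $|z_j|\le\lambda|g_j|$. Hence
$$(1-\lambda)^2|x_j|^2\le(|b_j|+\lambda|u_j|)^2\le(1/q+\gamma^2\lambda^2)\big(q|b_j|^2+|u_j|^2/\gamma^2\big).$$
Since $1/q+\gamma^2\lambda^2=(1-\lambda)^2$, this proves (11).

*Proof of (12).* Put $\kappa=q\gamma^2$, so that $\kappa\le1$ by (5). From $\phi\ge\lambda\theta$ we get $\theta^2\le c\nu^2\gamma^2/(1+\kappa\lambda^2)$. Thus, for $j\in N$,
$$|x_j|^2\le(|u_j|+\theta)^2\le\gamma^2\Big(1+\frac{\nu^2}{1+\kappa\lambda^2}\Big)\big(|u_j|^2/\gamma^2+c\big).\tag{13}$$
The definition of $q$ and the Cauchy–Schwarz inequality give, respectively,
$$\sqrt\kappa\,(1-\lambda)\le\gamma\sqrt{1+\kappa\lambda^2},\qquad\sqrt\kappa\,(1+\lambda)\le\sqrt{1+\kappa}\,\sqrt{1+\kappa\lambda^2}.$$
Multiplying them yields $\kappa(1-\lambda^2)\le\sqrt2\gamma(1+\kappa\lambda^2)$, that is,
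$$1+\kappa\le(1+\sqrt2\gamma)(1+\kappa\lambda^2).$$
Let $h=1+\kappa-\gamma^2$. Then $h\le1+\kappa$ and $h\le1+\nu^2\gamma^2$, so
$$\frac h{1+\kappa\lambda^2}\le1+\min\{\sqrt2\gamma,\nu^2\gamma^2\}.$$
Since $1+q\beta^2=h/(1-\gamma^2)$, we obtain
$$(1+q\beta^2)\gamma^2\Big(1+\frac{\nu^2}{1+\kappa\lambda^2}\Big)\le\frac{\gamma^2+\nu^2\gamma^2\big(1+\gamma^2+\min\{\sqrt2\gamma,\nu^2\gamma^2\}\big)}{1-\gamma^2}=1$$
by (4). Together with (13), this proves (12). ∎

*Proof of Theorem 1.* We first verify that (7) suffices. At $\nu=w$ and $\gamma_0=1/(w+1)\le1/2$, the left side of (4) is at most
$$(1-\gamma_0)^2(1+\sqrt2\gamma_0+\gamma_0^2)+2\gamma_0^2=1+\gamma_0\big[\gamma_0^3-(2-\sqrt2)(1-\gamma_0)^2\big]<1.$$
Hence $\gamma(w)>1/(w+1)$. The first condition in (7) gives $\alpha\le1/(w+1)$ directly. The second gives $\alpha\le\delta_{2s}/(1-\sqrt2\delta_{2s})\le1/(w+1)$.

Now take any $\nu$ as in Lemma 2 with $\alpha<\gamma=\gamma(\nu)$. Lemma 1 applies because $\gamma<1/\sqrt2$, and it gives $\xi_2\le\beta n+\varepsilon$. By (8) and $n\le m'$,
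$$m'^2\le(\alpha m+\varepsilon)^2/\gamma^2+2q\beta\varepsilon m'+q\varepsilon^2.$$
Solving this quadratic inequality gives $m'\le(\alpha m+\varepsilon)/\gamma+(2q\beta+\sqrt q)\varepsilon$. By (5), $q\beta^2\le1$, so
$$m'\le\frac\alpha\gamma\,m+\Big(\frac1\gamma+3\sqrt{1+\nu^2}\Big)\varepsilon.\tag{14}$$
The choice $\nu=w$ is always admissible, and it yields $m'\le\rho m+7w\varepsilon$.

Let $m_k$ be the missed norm after iteration $k$. In the first iteration all weights equal 1 and $P=\emptyset$. By (9) with $\nu=1$, we have $\|\mathbf G_N\|\le\|\mathbf G_D\|$. Therefore
$$m_1\le\|(\mathbf G-\mathbf X)_N\|+\|\mathbf G_D\|\le\sqrt2\,\xi_1\le\sqrt2(\alpha\|\mathbf X\|+\varepsilon).\tag{15}$$
Consequently,
$$m_k\le\sqrt2\,\alpha\rho^{k-1}\|\mathbf X\|+\frac{7w\varepsilon}{1-\rho}.$$
Since $\alpha<\gamma(w)<0.53$, Lemma 1 gives $\|\mathbf X-\mathbf X^k\|\le1.18\,m_k+\varepsilon$, and $1.18\sqrt2\,\alpha\le\rho$. This proves (6) for one sub-matrix. Minkowski's inequality over the $r$ sub-matrices completes the proof. ∎

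**Remark 1.** *Inequality (14) also quantifies the benefit of accurate SI, conditionally on the run. If, from some iteration on, $\Lambda_i^k$ contains the support of $\mathbf X_{(i)}$ or is contained in it, we may take $\nu=1$ for that sub-matrix. If the two sets coincide, we may take $\nu=1/w$. In the latter case, geometric convergence to the noise level needs only $\alpha<\gamma(1/w)$. This bound is $0.610\ldots$ at $\omega=0.5$ and tends to $1/\sqrt2$ as $\omega\to\infty$.*

Next, we show that a lower bound on the row norms changes the order of the dependence on $\omega$, again with no assumption on the SI. The hypothesis is
$$|(\mathbf X_{(i)})_{j,:}|\ge\frac\zeta{\sqrt s}\|\mathbf X_{(i)}\|\quad\text{for all }i\text{ and all }j\in\operatorname{supp}(\mathbf X_{(i)}).\tag{16}$$

**Theorem 2.** *In model (1), suppose that (16) holds with $1/w\le\zeta\le1$. If $\alpha\le\frac12\sqrt{\zeta/w}$, and in particular if $\delta_{3s}\le\frac12\sqrt{\zeta/w}$, then (6) holds with $\rho=\sqrt{2/3}$ and $\tau=96\,w^{3/2}\zeta^{-1/2}$.*

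*Proof.* Again it suffices to treat one sub-matrix. The case $\mathbf X=\mathbf 0$ follows from Lemma 1, so we rescale to $\|\mathbf X\|=1$. Put $d=\frac12\sqrt{\zeta/w}$. Then $d\le\zeta/2\le1/2$ and $wd^2=\zeta/4$. We show that
$$m_k\le\sqrt2\,d\rho^{k-1}+20w\varepsilon/d.\tag{17}$$
If $w\varepsilon>d/20$, this follows from $m_k\le1$. Assume therefore that $w\varepsilon\le d/20$. Inequality (15), which uses only Lemma 1 and (9), gives $m_1\le3d/2$.

Consider an iteration that starts with $m\le3d/2$. Then
$$\zeta^2-m^2\ge\tfrac7{16}\zeta^2,\qquad w\xi_1\le\tfrac32wd^2+\tfrac d{20}\le\tfrac25\zeta.$$
By (16), $|M|\le sm^2/\zeta^2$ and $|N|\le sn^2/\zeta^2$. If $\theta>0$, then $|D|\ge s-|M|$ and $|D|\theta^2\le w^2\|\mathbf G_D\|^2$. So, whether or not $\theta=0$,
$$\|\mathbf G_N\|^2\le|N|\theta^2\le\frac{w^2n^2}{\zeta^2-m^2}\|\mathbf G_D\|^2.$$
Since $n\le\|(\mathbf G-\mathbf X)_N\|+\|\mathbf G_N\|$, the Cauchy–Schwarz inequality yields
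$$n^2\le\xi_1^2\Big(1+\frac{w^2n^2}{\zeta^2-m^2}\Big)\le\xi_1^2+\tfrac38n^2.$$
Thus $n\le\sqrt{8/5}\,(dm+\varepsilon)$.

By (9), $\|\mathbf Z_P\|\le w\|\mathbf Z_K\|$, so $\|\mathbf X_P\|\le\sqrt{1+w^2}\,\xi_2$. Lemma 1 now gives
$$m'\le n\sqrt{\frac{1+w^2d^2}{1-d^2}}+\sqrt2\,w\varepsilon\le\Gamma(dm+\varepsilon)+\sqrt2\,w\varepsilon,\qquad\Gamma^2:=\frac85\cdot\frac{1+w^2d^2}{1-d^2}.$$
From $d^2\le1/4$ and $w^2d^4\le1/16$, we get $\Gamma^2d^2\le2/3$ and $\Gamma^2\le8w^2/3$. Hence
$$m'\le\rho m+4w\varepsilon\le3d/2.$$
By induction, this recursion holds at every iteration after the first. Combining it with (15) and $4/(1-\rho)\le20/d$ proves (17).

Finally, Lemma 1 gives
$$\|\mathbf X-\mathbf X^k\|\le\tfrac2{\sqrt3}m_k+\varepsilon\le\rho^k+24w\varepsilon/d,$$
which is the required bound. ∎

**Remark 2.** *Theorems 1 and 2 hold for any weights in $[1,w]$, provided that the first iteration is unweighted and each iteration uses the same weights in Steps 2 and 4. They therefore cover SI drawn only from neighboring sub-matrices, a variant suggested in [8].*

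## IV. The Converse Bounds

We now construct instances on which SI-SSP, started from empty supports, is trapped by its own SI. Put
$$t_0=\frac2{w+\sqrt{w^2+4}}<\frac1w,\qquad\psi=\sqrt{\frac\zeta w+\frac1{w^2}}.$$

**Theorem 3.** *Let $\omega\ge0$, $r\ge3$ and $\sigma>0$. In each of the following cases, there exist $s$ and a noiseless instance of (1) on which $\mathbf X^k=\mathbf X^1\ne\mathbf X$ for all $k\ge1$, under every tie-breaking rule.*

*(a) The instance has $\delta_{2s}\le t_0+\sigma$ and $\delta_{3s}\le\sqrt2\,t_0+\sigma$.*

*(b) For a given $\zeta\in(0,1)$ with $2\psi^2<1$, the instance satisfies (16) and has $\delta_{3s}\le\sqrt2\,\psi+\sigma$.*

*Proof.* Take $t\in(0,1)$, $\mu>1$ and a rational $y>0$, and put $e=\sqrt y/\mu$. Assume for now that
$$e^2+t^2(2+1/y)<1,\qquad e^2\le\tfrac12,\qquad\mu(1-t)>t,\qquad wt\ge1-t^2.\tag{18}$$

*The matrix.* Choose even integers $0<\ell<s$ with $\ell/(s-\ell)=y$. Partition $L=2s+\ell$ indices into sets $B,N,K,D$ of sizes $s-\ell,\ell,\ell,s$. Let $\mathbf F$ be the symmetric matrix with entries $1/(\mu(s-\ell))$ between $B$ and $K$, entries $t/\ell$ between $N$ and $K\cup D$, and zeros elsewhere.

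This matrix is bipartite between $B\cup N$ and $K\cup D$. Its squared spectral norm is at most the squared Frobenius norm of its off-diagonal block, which is $e^2+t^2(2+1/y)<1$. We may therefore take $\mathbf A=(\mathbf I+\mathbf F)^{1/2}$.

The part of $\mathbf F$ between $B$ and $K$ has spectral norm $e$. On any $2s$ indices, the remaining part has spectral norm at most $ts/\ell$. Hence
$$\delta_{3s}^2\le e^2+t^2(2+1/y),\qquad\delta_{2s}\le e+t(1+1/y).\tag{19}$$

*The signal.* Each sub-matrix is a single column.

- $\mathbf X_{(1)}=\mu\mathbf 1_B+\mathbf 1_N$.
- $\mathbf X_{(2)}$ is supported on $B\cup K$, with entries $\pm1$ summing to zero on each of $B$ and $K$.
- $\mathbf X_{(3)}$ is supported on $D$, with entries $\pm1$ summing to zero.

Any further sub-matrices are copies of $\mathbf X_{(3)}$.

For $i\ge2$ we have $\mathbf F\mathbf X_{(i)}=\mathbf 0$, so the first iteration finds the exact support. Afterwards $\mathbf Z=\mathbf X_{(i)}$ has exactly $s$ nonzero rows, and pruning retains them. Thus $\Lambda_1^k=B\cup K\cup D$ for all $k\ge2$.

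*The first sub-matrix.* Its initial correlations on $B,K,N,D$ are $\mu$, $1+t$, $1$ and $t$, respectively. So $S_1^1=B\cup K$.

Put $v=t/(1-e^2)$. Consider the vector that equals $\mu(1-e^2v)$ on $B$, equals $v$ on $K$, and vanishes elsewhere. Its residual correlations are
$$0\ \text{ on }B\cup K,\qquad1-tv\ \text{ on }N,\qquad t\ \text{ on }D.$$
This vector is therefore the least-squares fit on $B\cup K$. By (18), $0<1-tv<1-t^2\le wt$. Since $D$ has weight $w$ and $N$ has weight 1, the next selection is $\Delta=D$.

The columns indexed by $D$ are orthonormal and orthogonal to those indexed by $B\cup K$. The merged fit thus keeps its values on $B\cup K$ and equals $t$ on $D$. All these indices have weight $w$. Moreover, $v>t$ and $\mu(1-e^2v)\ge\mu(1-t)>t$. Pruning therefore returns $B\cup K$. The same iteration repeats forever, and $N$ is never found.

*Parameters for (a).* Take $t=t_0$, so that $wt=1-t^2$ and $2t^2<1$. Choose $y$ large and then $\mu$ large. Then (18) holds, and (19) gives the claim.

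*Parameters for (b).* Take $t=1/w$, $\mu=1/\zeta$ and $y$ close to $t/\zeta$. As $y\to t/\zeta$,
$$e^2\to\zeta t<\tfrac12,\qquad e^2+t^2(2+1/y)\to2\psi^2<1.$$
Also $\zeta t<\frac12-t^2<1-t$, so (18) holds. Condition (16) holds for the first sub-matrix because $\|\mathbf X_{(1)}\|\le\mu\sqrt s$. It holds for the others because they have $s$ entries of modulus 1. The claim follows from (19). ∎

Let $\delta_2^*(\omega)$ be the supremum of those $\delta\in[0,1)$ for which $\delta_{2s}\le\delta$ guarantees $\mathbf X^k\to\mathbf X$ on every noiseless instance of (1), for all $s$ and $r$. Define $\delta_3^*(\omega)$ in the same way using $\delta_{3s}$. Define $\delta_3^*(\omega,\zeta)$ by further restricting to signals that satisfy (16).

**Corollary 1.** *For all $\omega\ge0$ and $\zeta\in(0,1)$,*
$$1+\omega<\frac1{\delta_2^*(\omega)}\le2+\sqrt2+\omega,\qquad\gamma(w)\le\delta_3^*(\omega)\le\sqrt2\,t_0,\qquad\frac\psi{\sqrt8}\le\delta_3^*(\omega,\zeta)\le\sqrt2\,\psi.$$
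*In particular, $(1+\omega)\,\delta_2^*(\omega)\to1$ as $\omega\to\infty$.*

*Proof.* The first two statements combine Theorems 1 and 3(a). The last upper bound follows from Theorem 3(b), and is trivial if $2\psi^2\ge1$. For the last lower bound, Theorem 2 gives $\frac12\sqrt{\zeta/w}\ge\psi/\sqrt8$ when $\zeta w\ge1$. When $\zeta w<1$, Theorem 1 gives $1/(w+1)\ge1/(2w)>\psi/\sqrt8$. ∎

## V. Numerical Comparison

The table evaluates the formulas above; no simulation is involved. Sufficient bounds are rounded down and the failure level is rounded up. The experiments in [8] use $\omega=0.5$.

| $\omega$ | 0 | 0.5 | 1 | 2 | 4 | 9 |
|---|---|---|---|---|---|---|
| $\delta_{3s}$: condition (3), from [8] | 0.485 | 0.347 | 0.267 | 0.182 | 0.110 | 0.055 |
| $\delta_{3s}$: $\gamma(w)$, Theorem 1 | 0.529 | 0.423 | 0.345 | 0.259 | 0.171 | 0.092 |
| $\delta_{3s}$: Theorem 2 with $\zeta=1$ | 0.500 | 0.408 | 0.353 | 0.288 | 0.223 | 0.158 |
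| $\delta_{2s}$: condition (7) | 0.292 | 0.255 | 0.226 | 0.184 | 0.134 | 0.080 |
| $\delta_{2s}$: failure level $t_0$ | 0.619 | 0.500 | 0.415 | 0.303 | 0.193 | 0.100 |

As $\omega\to\infty$, the ratio of $\gamma(w)$ to the bound (3) tends to $\sqrt{1+\sqrt5}\approx1.80$. For fixed $\zeta$, the corresponding ratio for Theorem 2 grows like $\sqrt\omega$.

## VI. Conclusion

We have proved stable recovery by SI-SSP under RIP conditions that do not refer to the run or to the accuracy of the SI. Uniformly over $s$ and $r$, the order-$2s$ threshold is $1/(\omega+\Theta(1))$. Under the row-norm condition (16) with $0<\zeta<1$, the order-$3s$ threshold is determined within a factor of 4.

Several questions remain. We have not found the exact threshold at a fixed $\omega$, and we do not claim that our constants are optimal for small $\omega$, including $\omega=0$. For arbitrary signals, our bounds on the leading constant at order $3s$ are $1$ and $\sqrt2$. Finally, the converse uses general sensing matrices, so the partial Fourier matrices of a multi-coset sampler may admit better guarantees.
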